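# When Is a Nash Equilibrium a Graph Filter? Linear-Quadratic Games on Graphs Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Long and Zhou benchmark their Non-Trainable Modification (NTM) architecture on graph filters, that is, polynomials of the graph Laplacian. The reason is that on vertex-transitive graphs, for special parameters, the Markovian Nash equilibrium of their linear-quadratic game is such a filter. We determine what remains of this picture on an arbitrary graph.

First, the equilibrium exists on every graph, for all parameters and horizons. More generally, a log-determinant inequality shows that the closed-loop Nash–Riccati system cannot blow up when state costs are nonnegative, noise is additive, and each player pays only for its own control. Second, the equilibrium is a graph filter at all times if and only if the graph is walk-regular. Third, for the game with terminal costs only, the equilibrium on any graph comes from a static game on the same graph. In that game, the worst-case uniform error of the best depth-$K$ NTM is exactly $\frac{c}{1+c\tau}\big(\frac{c\tau}{1+c\tau}\big)^K$, where $c$ is the terminal weight and $\tau$ is the remaining time.

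## 1 Introduction

Stochastic differential games on graphs describe agents, such as banks in a lending network, whose dynamics and costs involve only their neighbors. Their Markovian Nash equilibria (NE) nevertheless depend on the states of all players. A graph-based solver can succeed only if its architecture reflects the form of this dependence.

Hu, Long and Zhou [10] propose the NTM architecture and test it on a linear-quadratic (LQ) game. They show that the equilibrium is described by a polynomial of the graph Laplacian, provided that the graph is vertex-transitive and the cost parameters satisfy $q^2=\varepsilon$. This function class guides their benchmarks. Their experiments, however, use $q^2<\varepsilon$ and include stars and random trees. We therefore ask:

> **On which graphs is the Nash equilibrium a graph filter, and what replaces the filter on the others?**

**Related Literature.** The game extends the complete-graph model of Carmona, Fouque and Sun [2]. Lacker and Soret [11] solved the terminal-cost case on vertex-transitive graphs, using rank-one value matrices. Hu, Long and Zhou [9] extended that solution to $q^2=\varepsilon$, and treated general graphs under a smallness condition. Cirant and Redaelli [3] study closed-loop LQ games with many players under structural assumptions such as shift invariance. Recent locality results on general sparse graphs [4, 13] concern equilibria of open-loop type.

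The underlying Riccati system goes back to Starr and Ho [15]. Papavassilopoulos and Cruz [14] and Freiling, Jank and Abou-Kandil [6] give sufficient conditions for its solvability on a prescribed interval. The idea of summing the players' equations appears in [6]. We are not aware of an earlier global existence theorem that assumes only nonnegative state costs.

Polynomial filters underlie Chebyshev graph networks [5]. Walk-regular graphs were introduced by Godsil and McKay [8]. The static game that appears below is the opinion model of Friedkin and Johnsen [7], in the game formulation of [1].

**Main Contributions.**

(i) **Global existence without symmetry.** The LQ game has a Markovian NE on every graph and every horizon (Theorem 3.1 and Corollary 3.2). The proof applies to general $N$-player LQ games with nonnegative state costs. For $q^2=\varepsilon$, a semi-explicit formula holds on every graph (Proposition 3.3).

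(ii) **A characterization of filter equilibria.** The NE is a graph filter exactly on walk-regular graphs (Theorem 3.4). On these graphs, filters of degree $O(\log(1/\delta))$ reach accuracy $\delta$, independently of $N$ (Proposition 3.5).

(iii) **The exact NTM error in a dynamic game.** We reduce the game of Lacker and Soret, on any graph, to $N$ coupled second-order scalar equations and a static graphical game (Theorem 3.7). This determines the worst-case error of NTM at every depth (Theorem 3.8).

**Organization of the paper.** Section 2 introduces the game and the architecture. Section 3 states the results, and Section 4 lists open questions. All proofs are in Appendix A.

**Common notations.** We write $[N]=\{1,\dots,N\}$, $e_i$ for the $i$-th basis vector, $\|\cdot\|$ for the matrix 2-norm, and $\preceq$ for the positive semi-definite order. The remaining time is $\tau=T-t$, and a dot denotes $d/d\tau$.

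## 2 Linear-Quadratic Games on Graphs

Let $G$ be a connected simple graph on $[N]$, $N\ge2$, with adjacency matrix $A_G$ and degree matrix $D$. Its normalized Laplacian
$$L=I-D^{-1/2}A_GD^{-1/2}$$
has unit diagonal, spectrum in $[0,2]$, and a one-dimensional kernel. A *graph filter* is an element of $\mathscr P_L=\operatorname{span}\{I,L,\dots,L^{N-1}\}$.

### 2.1 The Game Setup

Fix $a,q\ge0$, $\varepsilon\ge q^2$ and $c,\sigma>0$. With independent Brownian motions $W^i$, player $i$ controls
$$dX^i_t=\big(-a(LX_t)_i+\alpha^i_t\big)\,dt+\sigma\,dW^i_t$$
and minimizes, over square-integrable progressively measurable controls,
$$J^i=\mathbb E\Big[\int_0^T\Big(\tfrac12(\alpha^i_t)^2+q\alpha^i_t(LX_t)_i+\tfrac\varepsilon2(LX_t)_i^2\Big)dt+\tfrac c2(LX_T)_i^2\Big].\tag{2.1}$$
A Markovian NE is a family of feedback functions $\hat\alpha^i(t,x)$ such that no player gains by deviating while the others keep their feedback functions.

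Set
$$\kappa=a+q,\qquad \eta=\varepsilon-q^2,\qquad \beta^i=\alpha^i+q(LX)_i.$$
The drift becomes $-\kappa LX+\beta$, and the running cost becomes $\frac12(\beta^i)^2+\frac\eta2(LX)_i^2$.

**Remark 2.1 (Normalization).** One may use $\bar L=I-D^{-1}A_G$ in place of $L$. Then $(\bar Lx)_i=x_i-\bar x_i$, where $\bar x_i$ is the average of $x$ over the neighbors of $i$. Multiplying states and controls by $D^{1/2}$ turns this game into (2.1), up to a positive factor in each cost and a change of the additive noise. Neither affects the equilibrium feedback constructed below.

### 2.2 The Riccati System

We embed the game in the general model
$$dX_t=\Big(AX_t+\sum_jB_j\beta^j_t\Big)dt+\Sigma\,dW_t,$$
$$J^i=\tfrac12\,\mathbb E\Big[\int_0^T\big(|\beta^i_t|^2+X_t^{\mathsf T}Q_iX_t\big)dt+X_T^{\mathsf T}H_iX_T\Big].\tag{2.2}$$
The state and the controls have arbitrary finite dimensions, and $A,B_i,\Sigma,Q_i$ may depend continuously on time. With $S_i=B_iB_i^{\mathsf T}$, the closed-loop Nash–Riccati system is
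$$\dot F^i=F^i\hat A+\hat A^{\mathsf T}F^i+F^iS_iF^i+Q_i,\qquad F^i(0)=H_i,\qquad \hat A:=A-\sum_jS_jF^j.\tag{2.3}$$

The graph game has $A=-\kappa L$, $B_i=e_i$, $Q_i=\eta Le_ie_i^{\mathsf T}L$ and $H_i=cLe_ie_i^{\mathsf T}L$. Define the *gain matrix* $P$ by $e_i^{\mathsf T}P=e_i^{\mathsf T}F^i$. Then (2.3) reads
$$\dot F^i=-F^i(\kappa L+P)-(\kappa L+P)^{\mathsf T}F^i+P^{\mathsf T}e_ie_i^{\mathsf T}P+\eta Le_ie_i^{\mathsf T}L.\tag{2.4}$$

### 2.3 Existing Work: Results from [9, 10]

If $G$ is vertex-transitive and $q^2=\varepsilon$, then (2.4) has a semi-explicit global solution [9], restated as [10, Theorem 2.4]. Under the same assumptions, [10, Proposition 3.6] shows that graph filters approximate the equilibrium feedback arbitrarily well.

The one-dimensional NTM of player $i$, with depth $K\ge2$ and $M$ channels, sets $z^{(1)}=x$ and
$$z_p^{(k+1)}=\sum_{m=1}^Mg^{(k)}_{pm}\operatorname{ReLU}\Big(\sum_{j:\operatorname{dist}(j,p)\le1}W^{(k)}_{pm,j}z^{(k)}_j+h^{(k)}_{pm}\Big)+b^{(k)}_p,\qquad k\in[K-1].$$
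Its output $\phi^{\rm NTM}_{i,K,M,G}(x)$ is an affine function of the $z_j^{(K)}$ with $\operatorname{dist}(j,i)\le1$. In the multi-dimensional version, each $z_p^{(k)}$ is a vector. In both versions, the output depends only on states within distance $K$ of $i$.

The approximation theorem [10, Theorem 3.5] covers *static* games with a contractive best response. It requires $M\ge2$ and hidden dimension at least two.

## 3 Equilibria on General Graphs

### 3.1 Global Existence

In (2.2), write $F$, $S$, $Q$ and $H$ for the sums of $F^i$, $S_i$, $Q_i$ and $H_i$ over all players. A planner who minimizes the total cost faces the single Riccati equation
$$\dot\Pi=\Pi A+A^{\mathsf T}\Pi-\Pi S\Pi+Q,\qquad\Pi(0)=H.\tag{3.1}$$

**Theorem 3.1.** *Assume $Q_i\succeq0$ and $H_i\succeq0$ for all $i$. For every $T>0$, system (2.3) has a unique solution on $[0,T]$. The feedback functions $\hat\beta^i(t,x)=-B_i^{\mathsf T}F^i(T-t)x$ form a Markovian NE of (2.2). If moreover $H\succ0$, then $0\prec\Pi\preceq F$ and*
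$$\log\frac{\det F(\tau)}{\det\Pi(\tau)}+\int_0^\tau\sum_i\operatorname{Tr}(S_iF^i)\,ds\ \le\ \int_0^\tau\operatorname{Tr}(S\Pi)\,ds.\tag{3.2}$$

The obstacle to a direct estimate is the term $F\hat A+\hat A^{\mathsf T}F$, which is quadratic in the unknowns and has no sign. In $\log\det F$, this term contributes only $2\operatorname{Tr}\hat A$, and the quadratic part of that trace is nonpositive. The planner's cost bounds the eigenvalues of $F$ from below, so a bound on their product bounds each of them.

**Corollary 3.2.** *For every graph, all parameters in Section 2.1 and every $T$, the game (2.1) has the Markovian NE*
$$\hat\alpha(t,x)=-\big(qL+P(T-t)\big)x.$$
*Existence also holds with any real $N\times N$ matrix in place of $L$, including the multi-hop matrices $I-(I-L)^\ell$ of [9, 10].*

From now on, "the equilibrium" means this one. When $q^2=\varepsilon$, the $N$ matrix equations in (2.4) reduce to one matrix equation and $N$ scalar equations. We use the rank-one ansatz of [9, 11] with a separate weight for each player.

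**Proposition 3.3.** *Let $q^2=\varepsilon$ and $\Lambda(\tau)=Le^{-\kappa\tau L}$. On every graph, the system*
$$\dot Z=\Lambda\operatorname{diag}(\gamma),\qquad \dot w_i=\gamma_i^2,\qquad\gamma_i:=w_i\,(Z^{-1}\Lambda)_{ii},\tag{3.3}$$
*with $Z(0)=I$ and $w_i(0)=c$, has a solution on $[0,\infty)$. It satisfies $\det Z=\prod_i(w_i/c)$, and*
$$P=\operatorname{diag}(\gamma)\,Z^{-1}\Lambda.$$

### 3.2 Graph Filters and Walk-Regularity

A graph is *walk-regular* if, for each $k$, all vertices have the same number of closed walks of length $k$. Equivalently, every power of $L$ has constant diagonal. Indeed, either condition forces $G$ to be regular, and then $L$ is an affine function of $A_G$. For the second condition, regularity follows because the projection onto $\ker L$ is a polynomial in $L$ whose diagonal is proportional to the degrees.

Vertex-transitive graphs are walk-regular. So are all strongly regular graphs, including those with no nontrivial automorphism. Trees with at least three vertices are not.

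**Theorem 3.4.** *Fix any parameters in Section 2.1, and consider the following properties of $\tau\ge0$:*

*(a) $P(\tau)\in\mathscr P_L$;*

*(b) $P(\tau)$ is symmetric;*

*(c) $P(\tau)$ commutes with $L$;*

*(d) in the game with horizon $\tau$ and $X_0=0$, all players have the same equilibrium cost.*

*If $G$ is walk-regular, all four properties hold for every $\tau$. Otherwise, each of them holds for only finitely many $\tau$ in any bounded interval.*

Property (a) asks for one filter shared by all players, as constructed in the proof of [10, Proposition 3.6]. Allowing a different filter for player $i$ would impose no restriction whenever $e_i$ is a cyclic vector of $L$. Since $\mathscr P_L$ is closed, a failure of (a) also rules out arbitrarily accurate approximation by filters.

On walk-regular graphs, the degree needed for a given accuracy does not grow with $N$.

**Proposition 3.5.** *There are $C,\omega>0$, depending only on $\kappa,\eta,c,T$, with the following property. For every walk-regular $G$, every $\tau\le T$ and every $K$, some polynomial $\pi$ of degree at most $K$ satisfies*
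$$\|P(\tau)-\pi(L)\|\le Ce^{-\omega K}.$$

On other graphs, even nonlinear networks with shared weights can fail. Call a message-passing network *anonymous* if each vertex starts from its own state, updates its features by a common function of its features and the multiset of its neighbors' features, and produces its action by a common read-out. Such networks are limited by the Weisfeiler–Leman test [12, 17].

**Corollary 3.6.** *Let $G_0$ be connected and regular but not walk-regular. Form $G$ from two copies of $G_0$ by joining corresponding vertices, and let $x$ equal $1$ on one copy and $-1$ on the other. For all but finitely many $t\in[0,T]$, the vector $\hat\alpha(t,x)$ is at positive distance from the set of outputs of all anonymous networks.*

Thus some vertex-specific information is necessary, even on regular graphs. The unshared weights of NTM provide it.

### 3.3 Expressivity of NTM in a Dynamic Game

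We now take $a=q=\varepsilon=0$ and the normalization $\bar L$ of Remark 2.1. This is the game of [11]: player $i$ pays $\frac12\int_0^T(\alpha^i_t)^2dt+\frac c2(X^i_T-\bar X^i_T)^2$. The filter is replaced by a resolvent with one scalar weight per vertex.

**Theorem 3.7.** *On every graph, the system*
$$\ddot r_i=-\frac{\dot r_i}{\Gamma_{ii}}\sum_{j\ne i}\Gamma_{ij}^2\,\dot r_j,\qquad\Gamma:=cL\big(I+c\operatorname{diag}(r)L\big)^{-1},\tag{3.4}$$
*with $r_i(0)=0$ and $\dot r_i(0)=1$, has a global solution. Each $r_i$ is strictly increasing and concave. For $\tau=T-t>0$,*
$$\hat\alpha^i(t,x)=\frac{\dot r_i(\tau)}{r_i(\tau)}\,(y_i-x_i),$$
*where $y$ is the unique NE of the static game on $G$ in which player $i$ chooses $y_i$ to minimize*
$$(y_i-x_i)^2+c\,r_i(\tau)\,(y_i-\bar y_i)^2.\tag{3.5}$$
*The best response of this static game is a contraction in the sup norm, with constant at most $\rho:=c\tau/(1+c\tau)$.*

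For this game, Theorem 3.7 justifies the passage from dynamic to static games suggested in [10, Section 3.2]. It also determines the approximation error exactly.

**Theorem 3.8.** *In the setting of Theorem 3.7, for all $K\ge2$ and $M\ge1$,*
$$\sup_{G,\,i}\ \inf_{\text{weights}}\ \sup_{x\in[-1,1]^N}\big|\phi^{\rm NTM}_{i,K,M,G}(x)-\hat\alpha^i(t,x)\big|=\frac{c}{1+c\tau}\Big(\frac{c\tau}{1+c\tau}\Big)^K.$$
*The outer supremum runs over connected graphs of all sizes. The value is the same for every hidden dimension, including one.*

## 4 Conclusion and Future Studies

In earlier work, vertex-transitivity supplied existence, a semi-explicit formula and a filter representation together. The first two need no symmetry. The third holds exactly on walk-regular graphs. For terminal costs, a vertex-weighted resolvent takes the filter's place, and the NTM depth needed for a given accuracy is bounded independently of the graph.

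Several questions remain. The bound on $F$ obtained from (3.2) can grow exponentially with $N$. We have therefore not proved a graph-independent depth bound when $\kappa+\eta>0$ and $G$ is not walk-regular. We also do not address uniqueness among nonlinear feedback strategies, or whether training finds the weights in Theorem 3.8.

## Appendix A. Proofs of Theorems and Propositions

### A.1 Proof of Theorem 3.1 and Corollary 3.2

We use the classical regulator theorem [18, Chapter 6]. For continuous coefficients with $S=BB^{\mathsf T}$ and $Q,H\succeq0$, equation (3.1) has a solution on $[0,T]$. The number $x^{\mathsf T}\Pi(\tau)x$ is the attained minimum of
$$\int_{T-\tau}^T\big(|\beta_t|^2+x_t^{\mathsf T}Qx_t\big)dt+x_T^{\mathsf T}Hx_T,\qquad\frac{dx_t}{dt}=Ax_t+B\beta_t,\quad x_{T-\tau}=x.\tag{A.1}$$
The feedback $-B^{\mathsf T}\Pi x$ is optimal, with or without additive noise.

We may assume $H\succ0$. Otherwise, add a player $0$ with $B_0=0$, $Q_0=0$ and $H_0=I$. Since $S_0=0$, the equations of the original players are unchanged.

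The right side of (2.3) is locally Lipschitz and preserves symmetry. Hence there is a unique maximal solution, and it consists of symmetric matrices. Steps 1 and 2 take place on its interval of existence.

**Step 1: The lower bound.** Let $dx_t/dt=\hat Ax_t$ with $x_{T-\tau}=x$, and put $\beta^i_t=-B_i^{\mathsf T}F^i(T-t)x_t$. By (2.3),
$$\frac d{dt}\,x_t^{\mathsf T}F^i(T-t)x_t=-|\beta_t^i|^2-x_t^{\mathsf T}Q_ix_t.$$
Integrating gives
$$x^{\mathsf T}F^i(\tau)x=\int_{T-\tau}^T\big(|\beta^i_t|^2+x_t^{\mathsf T}Q_ix_t\big)dt+x_T^{\mathsf T}H_ix_T\ge0.$$
Thus $0\preceq F^i\preceq F$. Summing over $i$ expresses $x^{\mathsf T}Fx$ as the cost of one control in (A.1), with $B=[B_1\ \cdots\ B_N]$. Therefore $F\succeq\Pi$.

If the minimum in (A.1) is zero, then $\beta=0$ and $x_T=0$, which forces $x=0$. Hence $\Pi\succ0$.

**Step 2: The determinant.** Summing (2.3) gives
$$\dot F=F\hat A+\hat A^{\mathsf T}F+\sum_iF^iS_iF^i+Q.$$
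By Jacobi's formula and the definition of $\hat A$,
$$\frac d{d\tau}\log\det F=2\operatorname{Tr}A-2\sum_i\operatorname{Tr}(S_iF^i)+\sum_i\operatorname{Tr}(S_iF^iF^{-1}F^i)+\operatorname{Tr}(F^{-1}Q).$$

The matrix $Y=F^{-1/2}F^iF^{-1/2}$ satisfies $0\preceq Y\preceq I$, so $Y^2\preceq Y$. This says that $F^iF^{-1}F^i\preceq F^i$. Step 1 also gives $F^{-1}\preceq\Pi^{-1}$. Since $S_i,Q\succeq0$, we obtain
$$\frac d{d\tau}\log\det F\le2\operatorname{Tr}A-\sum_i\operatorname{Tr}(S_iF^i)+\operatorname{Tr}(\Pi^{-1}Q).$$
On the other hand, (3.1) gives
$$\frac d{d\tau}\log\det\Pi=2\operatorname{Tr}A-\operatorname{Tr}(S\Pi)+\operatorname{Tr}(\Pi^{-1}Q).$$
Subtract and integrate, using $F(0)=\Pi(0)$. This proves (3.2).

**Step 3: Continuation.** All eigenvalues of $\Pi^{-1/2}F\Pi^{-1/2}$ are at least $1$, so the largest is at most their product. Since $\operatorname{Tr}(S_iF^i)\ge0$, inequality (3.2) yields
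$$0\preceq F^i(\tau)\preceq F(\tau)\preceq\exp\Big(\int_0^\tau\operatorname{Tr}(S\Pi)\,ds\Big)\,\Pi(\tau).$$
The right side is bounded on $[0,T]$. The maximal solution therefore extends to all of $[0,T]$.

**Step 4: Verification.** If the other players use $\hat\beta^j$, player $i$ faces a regulator problem with drift matrix $A_i=\hat A+S_iF^i$. Equation (2.3) can be written as
$$\dot F^i=F^iA_i+A_i^{\mathsf T}F^i-F^iS_iF^i+Q_i,$$
which is the Riccati equation of that problem. Hence $\hat\beta^i$ is a best response.

Corollary 3.2 follows from the substitution in Section 2.1. For an arbitrary matrix $L$, the weights are $\eta L^{\mathsf T}e_ie_i^{\mathsf T}L$ and $cL^{\mathsf T}e_ie_i^{\mathsf T}L$, which remain positive semi-definite. ∎

### A.2 Proof of Proposition 3.3

Consider the maximal solution of (3.3) on which $Z$ is invertible. Set
$$U=Z^{-1}\Lambda,\qquad \tilde P=\operatorname{diag}(\gamma)U,\qquad \tilde F^i=w_iU^{\mathsf T}e_ie_i^{\mathsf T}U.$$
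Then $e_i^{\mathsf T}\tilde F^i=e_i^{\mathsf T}\tilde P$, $U(0)=L$, and
$$\dot U=-U(\kappa L+\tilde P),\qquad \dot w_i\,U^{\mathsf T}e_ie_i^{\mathsf T}U=\tilde P^{\mathsf T}e_ie_i^{\mathsf T}\tilde P.\tag{A.2}$$
It follows that $(\tilde F^i)$ solves (2.4) with $\eta=0$ and the correct initial condition. By uniqueness, $\tilde P=P$.

Next, $\dot w_i/w_i=w_iU_{ii}^2=P_{ii}$, and
$$\frac d{d\tau}\log\det Z=\sum_iU_{ii}\gamma_i=\sum_i\frac{\dot w_i}{w_i}.$$
Thus $\det Z=\prod_i(w_i/c)\ge1$.

By Theorem 3.1, $P$ is bounded on bounded intervals. The linear equations for $U$ and $w_i$ then bound $U$ and $w$, and hence $\gamma$ and $Z$. Since $\det Z\ge1$, the solution is global. ∎

### A.3 Proof of Theorem 3.4

Let $E_\lambda$ be the spectral projections of $L$. For a function $f$ of two variables, define
$$f[i]=\sum_{\lambda,\lambda'}f(\lambda,\lambda')\,E_\lambda e_ie_i^{\mathsf T}E_{\lambda'}.$$
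If $f=\sum f_{uv}\lambda^u\lambda'^v$ is a polynomial, then $f[i]=\sum f_{uv}L^ue_ie_i^{\mathsf T}L^v$. Hence
$$e_i^{\mathsf T}f[i]=\sum f_{uv}(L^u)_{ii}\,e_i^{\mathsf T}L^v,\qquad\operatorname{Tr}f[i]=\sum f_{uv}(L^{u+v})_{ii}.\tag{A.3}$$
If $F^i=f[i]$ and $P=p(L)$, the right side of (2.4) equals $\mathcal R(f,p)[i]$, where
$$\mathcal R(f,p)=-\big(\kappa\lambda+\kappa\lambda'+p(\lambda)+p(\lambda')\big)f+p(\lambda)p(\lambda')+\eta\lambda\lambda'.\tag{A.4}$$
Finally, by Itô's formula, the cost of player $i$ in (d) is $\frac{\sigma^2}2\int_0^\tau\operatorname{Tr}F^i\,ds$.

**Step 1: Walk-regular graphs.** Consider the finite-dimensional space of tuples $(f[1],\dots,f[N])$, where $f$ is a symmetric polynomial. It contains the initial condition, given by $f=c\lambda\lambda'$.

If $G$ is walk-regular, (A.3) shows that the gain matrix of every such tuple is a polynomial in $L$. By (A.4), the vector field in (2.4) maps this space into itself, so the solution stays in it. This proves (a), and therefore (b) and (c). Property (d) follows from the trace formula in (A.3).

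**Step 2: Taylor coefficients.** Suppose $G$ is not walk-regular. Let $k$ be the least integer for which $L^k$ has nonconstant diagonal, and let $\Theta$ be the diagonal part of $L^k$. Since $L_{ii}=1$, we have $k\ge2$.

The system (2.4) is polynomial, so its solution is real analytic on a neighborhood of $[0,\infty)$. Near zero, write $F^i=\sum_n\tau^nF^i_n$ and $P=\sum_n\tau^nP_n$.

Let $\varphi(u)=\sum_n\varphi_nu^n$ solve
$$\varphi'=-(\kappa+c\varphi)\varphi,\qquad\varphi(0)=1.$$
The function $\psi(u)=\varphi(-u)$ solves $\psi'=(\kappa+c\psi)\psi$. Since $c>0$ and $\kappa\ge0$, all its Taylor coefficients are positive. Thus
$$(-1)^n\varphi_n>0\qquad\text{for all }n.\tag{A.5}$$

*Claim.* For $0\le n\le k-1$, there is a symmetric polynomial $f_n$ with $F^i_n=f_n[i]$ for all $i$. It is divisible by $\lambda\lambda'$, has total degree $n+2$, and has top homogeneous part
$$c\lambda\lambda'\sum_{s=0}^n\varphi_s\varphi_{n-s}\,\lambda^s\lambda'^{\,n-s}.\tag{A.6}$$

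The claim holds for $n=0$. Assume it up to some $n\le k-2$. For $s\le n$, the degree of $f_s$ in $\lambda$ is at most $s+1\le k-1$. The diagonal entries in the first formula of (A.3) are then independent of $i$, so $P_s=p_s(L)$ for a polynomial $p_s$ with no constant term. Its leading term is $c\varphi_s\lambda^{s+1}$, because only the monomial $\lambda\lambda'^{\,s+1}$ contributes to it and $L_{ii}=1$.

Comparing coefficients of $\tau^n$ in (2.4), we may take
$$(n+1)f_{n+1}=-\kappa(\lambda+\lambda')f_n-\sum_{s=0}^n\big(p_s(\lambda)+p_s(\lambda')\big)f_{n-s}+\sum_{s=0}^np_s(\lambda)p_{n-s}(\lambda')+\eta\lambda\lambda'\mathbf 1_{n=0}.$$
This polynomial is symmetric and divisible by $\lambda\lambda'$. Its last two terms have degree at most $n+2$, so they do not affect the part of degree $n+3$. The top parts therefore obey the coefficient recursion of
$$\partial_\tau\hat f=-\big(\kappa\lambda+c\lambda\varphi(\tau\lambda)+\kappa\lambda'+c\lambda'\varphi(\tau\lambda')\big)\hat f,\qquad\hat f|_{\tau=0}=c\lambda\lambda'.$$
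The solution is $\hat f=c\lambda\lambda'\varphi(\tau\lambda)\varphi(\tau\lambda')$. This gives (A.6) for $n+1$ and proves the claim.

**Step 3: Failure of the four properties.** The only monomial of $f_{k-1}$ with degree at least $k$ in $\lambda$ is $c\varphi_{k-1}\lambda^k\lambda'$. By (A.3),
$$P_{k-1}\in c\varphi_{k-1}\,\Theta L+\mathscr P_L.\tag{A.7}$$

Put $\Xi=\Theta L-L\Theta$, so that $\Xi_{ij}=(\Theta_{ii}-\Theta_{jj})L_{ij}$. Since $G$ is connected and $\Theta$ is not scalar, $\Xi\ne0$. By (A.5) and (A.7), $P_{k-1}$ is not symmetric.

Next, $P_{k-1}L-LP_{k-1}=c\varphi_{k-1}\Xi L$. If $\Xi L=0$, then $\Xi$ vanishes on a hyperplane and has rank at most one. This is impossible for a nonzero antisymmetric matrix. Hence $P_{k-1}$ does not commute with $L$.

Finally, (A.3) and (A.6) give
$$\operatorname{Tr}F^i_{k-2}=c\Big(\sum_{s=0}^{k-2}\varphi_s\varphi_{k-2-s}\Big)\Theta_{ii}+\text{a term independent of }i.$$
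By (A.5), all summands have sign $(-1)^k$. Thus this trace depends on $i$.

Each of (b), (c) and (d) therefore forces the vanishing of an analytic function that is not identically zero. Such a function has finitely many zeros on a compact interval. Since (a) implies (b), the proof is complete. ∎

### A.4 Proof of Proposition 3.5

Let $\mu$ be the empirical eigenvalue distribution of $L$. Walk-regularity gives $(E_\lambda)_{ii}=\mu(\{\lambda\})$ for every $i$. Consider the following equation in $C([0,2]^2)$:
$$\dot f=\mathcal R(f,p),\qquad p(\lambda)=\int f(\lambda,\lambda')\,\mu(d\lambda'),\qquad f|_{\tau=0}=c\lambda\lambda'.\tag{A.8}$$
Its local solution is symmetric by uniqueness. By (A.4), the tuple $(f[i])$ solves (2.4). Hence $P=p(L)$.

**Step 1: Real bounds.** Replace the term $p(\lambda)p(\lambda')$ in (A.4) by its absolute value. Variation of constants shows that the solution of the modified equation is nonnegative. It therefore solves (A.8), and $f\ge0$.

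At a point where $f$ attains its maximum over $[0,2]^2$, we have $p(\lambda')\le f(\lambda,\lambda')$. Thus $\dot f\le4\eta$ at that point. Consequently, for any $\delta>0$, there is no first time at which $f$ reaches $4c+4\eta\tau+\delta(1+\tau)$. The solution is therefore global, with
$$0\le f\le C_0:=4c+4\eta T\qquad\text{on }[0,T].$$

**Step 2: Complex extension.** Regard $p(\lambda')$, for $\lambda'\in[0,2]$, as a known coefficient. The function $g=f(\lambda,\cdot)$ solves
$$\dot g(\lambda')=-\big(\kappa\lambda+\kappa\lambda'+\mu(g)+p(\lambda')\big)g(\lambda')+\mu(g)p(\lambda')+\eta\lambda\lambda',$$
with $g(\lambda')=c\lambda\lambda'$ at $\tau=0$, where $\mu(g)=\int g\,d\mu$.

Allow $\lambda$ to be complex. The right side is polynomial in $(\lambda,g)$. Its Lipschitz constant on $\{|\lambda|\le3,\ \|g\|_\infty\le C_0+1\}$ is bounded in terms of $\kappa,\eta,c,T$ alone. Compare with the solution at the nearest point of $[0,2]$. Gronwall's inequality gives $\delta_0>0$, depending only on these parameters, such that the solution exists on $[0,T]$ and satisfies $\|g\|_\infty\le C_0+1$ whenever $\operatorname{dist}(\lambda,[0,2])<\delta_0$. It depends holomorphically on $\lambda$.

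Thus $p(\lambda)=\mu(g)$ extends holomorphically to a fixed neighborhood of $[0,2]$, with a fixed bound. Bernstein's theorem [16, Theorem 8.2] applies: a function holomorphic and bounded by $C_1$ inside the ellipse with foci $0,2$ and semi-axis sum $\varrho>1$ is within $2C_1\varrho^{-K}/(\varrho-1)$ of a polynomial of degree $K$ on $[0,2]$. The spectral theorem completes the proof. ∎

### A.5 Proof of Corollary 3.6

On each copy, the diagonal of $e^{sA_G}$ is $\cosh s$ times the diagonal of $e^{sA_{G_0}}$. Hence $G$ is not walk-regular. The matrix $\Theta$ of Appendix A.3 is invariant under exchanging the copies, so its diagonal is nonconstant on each copy.

If $G$ has degree $\Delta$, then $Lx=(2/\Delta)x$. By (A.7), $P_{k-1}x$ is nonconstant on each copy. By analyticity, so is $\hat\alpha(t,x)$, except at finitely many $t$.

Each vertex has $\Delta-1$ neighbors in its own copy and one in the other. By induction on the layers, the features of an anonymous network are constant on each copy. Its outputs therefore lie in a fixed two-dimensional subspace that does not contain $\hat\alpha(t,x)$. ∎

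### A.6 Proof of Theorem 3.7

**Step 1: Reduction to a diagonal matrix.** Apply Proposition 3.3 with $\kappa=0$. Put $r_i=c^{-1}\int_0^\tau\gamma_i\,ds$ and $R=\operatorname{diag}(r)$. Then $Z=I+cLR$ and $\dot r_i(0)=1$. Moreover,
$$U=(I+cLR)^{-1}L=\Gamma/c,\qquad P=\dot R\,\Gamma.$$
As long as $R\succeq0$,
$$U=L^{1/2}\big(I+cL^{1/2}RL^{1/2}\big)^{-1}L^{1/2}.$$
This matrix is symmetric, and its diagonal is positive because $L^{1/2}e_i\ne0$.

At a first zero of some $\gamma_i=w_iU_{ii}$, we would still have $R\succeq0$, which is a contradiction. Hence every $\gamma_i$ stays positive. By (A.2),
$$\dot\gamma_i=\gamma_i^2U_{ii}-w_i\sum_jU_{ij}^2\gamma_j=-w_i\sum_{j\ne i}U_{ij}^2\gamma_j\le0.$$
Substituting $w_i=\gamma_i/U_{ii}$ gives (3.4). In particular, $r_i$ is strictly increasing and concave, and
$$0<\dot r_i\le1,\qquad\tau\dot r_i\le r_i\le\tau.\tag{A.9}$$

**Step 2: The static game.** By Remark 2.1, the gain in the normalization $\bar L$ is
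$$D^{-1/2}PD^{1/2}=\dot R\,c\bar L\,(I+cR\bar L)^{-1}.$$
Let $y=(I+cR\bar L)^{-1}x$. Then $cR\bar Ly=x-y$, so $\hat\alpha=\dot RR^{-1}(y-x)$. The equation for $y$ reads
$$y_i=(1-\rho_i)x_i+\rho_i\bar y_i,\qquad\rho_i:=\frac{cr_i}{1+cr_i}.\tag{A.10}$$
The right side is the best response in (3.5). By (A.9), $\rho_i\le\rho<1$. This proves contraction and uniqueness. ∎

### A.7 Proof of Theorem 3.8

**Step 1: A random-walk formula.** Start a walk at a uniformly chosen neighbor of $i$. At vertex $j$, let it stop with probability $1-\rho_j$, and otherwise move to a uniformly chosen neighbor. Let $\nu_i$ be the law of its final position. Iterating (A.10) gives $\bar y_i=\sum_j\nu_i(j)x_j$. Therefore
$$\hat\alpha^i(t,x)=\theta_i\Big(\sum_j\nu_i(j)x_j-x_i\Big),\qquad\theta_i:=\frac{c\dot r_i}{1+cr_i}.\tag{A.11}$$

Let $m_i=\nu_i\{j:\operatorname{dist}(i,j)>K\}$. To end in this set, the walk must move at least $K$ times, so $m_i\le\rho^K$. Also, (A.9) gives
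$$\theta_i\le\frac{c\dot r_i}{1+c\tau\dot r_i}\le\frac c{1+c\tau}.$$

**Step 2: The best error on a given graph is $\theta_im_i$.** Consider the two states that vanish within distance $K$ of $i$ and equal $1$, respectively $-1$, elsewhere. Every depth-$K$ NTM returns the same value on both. The equilibrium actions are $\pm\theta_im_i$, so the error is at least $\theta_im_i$.

Conversely, delete from (A.11) the terms at distance greater than $K$. The result is a linear function $\sum_j\ell_jx_j$ with uniform error $\theta_im_i$. We show that a one-dimensional NTM computes it exactly.

Take a breadth-first tree of the radius-$K$ ball, rooted at $i$. In the first layer, each vertex $j$ forms $\ell_jx_j$, and each vertex at distance $K-1$ also adds the terms of its children. In layer $k=2,\dots,K-1$, each vertex at distance $K-k$ adds its children's values to its own, while the others keep theirs. The read-out adds the values at $i$ and its neighbors.

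Each update is a linear function $u$ that is bounded on the inputs considered. One channel implements it, because $\operatorname{ReLU}(u+h)-h=u$ for large $h$. Additional channels and hidden coordinates can be set to zero.

Together with Step 1, this proves the upper bound.

**Step 3: Sharpness.** Let $G$ be the hypercube of dimension $\Delta$, for which $L=\bar L$. Since $\hat\alpha=-\dot R\Gamma x$, formula (A.11) shows that the rows of $\Gamma$ sum to zero and that
$$\Gamma_{ij}=-\frac{c\,\nu_i(j)}{1+cr_i}\qquad(j\ne i).$$
In particular, $\sum_{j\ne i}|\Gamma_{ij}|=\Gamma_{ii}$.

After at least one step, simple random walk occupies any given vertex with probability at most $1/\Delta$. Hence
$$\nu_i(j)\le\frac1\Delta\sum_{n\ge0}\rho^n=\frac{1+c\tau}\Delta.$$
The same bound holds at all smaller remaining times. By (3.4) and (A.9), $|\ddot r_i|\le c(1+c\tau)/\Delta$ on $[0,\tau]$. As $\Delta\to\infty$, it follows uniformly in the vertex that
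$$\dot r_i\to1,\qquad r_i\to\tau,\qquad\rho_i\to\rho,\qquad\theta_i\to\frac c{1+c\tau}.$$

Fix $n\ge K$. The probability that the initial step and the next $n$ steps of simple random walk use distinct coordinates tends to $1$. Thus the stopped walk moves exactly $n$ times and ends at distance $n+1$ with probability tending to $(1-\rho)\rho^n$. Summing over $n\ge K$ with Fatou's lemma gives $\liminf m_i\ge\rho^K$. By Step 2, the best error tends to $\frac c{1+c\tau}\rho^K$. ∎
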